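# Healthcare Rationing with Overall Quotas: Hardness and Additive Approximation by Necklace Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vaccination campaign must respect the supply of each day, as well as a daily quota and an overall quota for each category of recipients. Ganesh, Ghosal, Prakash and Nimbhorkar proposed maximizing discounted utility under these constraints, and left the complexity of the offline problem open. We show that it is NP-hard, and that it can nevertheless be solved in polynomial time up to an additive error that does not depend on the number of agents, categories or days.

Let $\alpha_{\max}$ be the largest priority factor, $\delta$ the discount factor, and $H=1/(1-\delta)$. We prove that every fractional allocation has an integral counterpart that exceeds no capacity and loses at most the value of two doses a day. A linear program therefore estimates the optimum within $2\alpha_{\max}H$. When $\delta$ is part of the input, this error is optimal up to a constant factor unless P = NP. We compute an allocation with error $O(\alpha_{\max}H^2)$ in polynomial time, and one with error $O(\alpha_{\max}H)$ in time polynomial for each fixed $\delta$. Finally, when every overall quota is at least $B$, the best polynomial-time approximation ratio is $1-\Theta(1/\sqrt B)$ unless P = NP.

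## 1 Introduction

Scarce medical resources are often distributed through reserve systems. The available units are divided among categories, such as health workers or the elderly, and a person may qualify for several of them. Pathak et al. [16] and Aziz and Brandl [5] designed allocation rules for a single round of such a system.

A campaign, however, lasts many days. Doses arrive gradually, people can attend only on some days, and an early dose is worth more than a late one. Ganesh et al. [11] captured these features in two models. Their Model 1 has daily supplies and daily category quotas, and they solve it offline by minimum cost flow. Their Model 2 also limits what each category receives over the whole campaign, a constraint that is needed in visa allocation and refugee resettlement as well. They ask whether offline Model 2 has an efficient optimal algorithm or is NP-hard.

The difficulty is that a dose now consumes three unrelated resources: an agent, a unit of a day's supply, and a unit of a category's overall quota. This resembles three-dimensional matching, where one expects to lose a constant fraction of the optimum. We show that the loss can instead be charged to the days alone, however many agents and categories there are. Since later days are discounted, these charges have a bounded sum.

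### 1.1 Related Work

Banerjee et al. [6] study algorithms and complexity for allocation with priorities and quotas. For Model 2, the greedy algorithm of [11] is within a factor $1+\delta+(\alpha_{\max}/\alpha_{\min})\delta$ of the optimum.

Budish et al. [8] show that a fractional assignment can be implemented exactly when its constraints form two laminar families. Model 2 has three. Akbarpour and Nikzad [1] allow further constraints that are met only approximately. Iterated rounding in the style of Beck and Fiala [7] exceeds each capacity by a constant. Removing that excess can cost doses in every category, so the resulting bound grows with the number of categories.

The closest technical work concerns matchings with $k$ budget constraints. For constant $k$, Grandoni et al. [12] lose $O(k^2)$ edges by merging matchings with a topological theorem of Stromquist and Woodall [17]. Chekuri et al. [9] give multiplicative guarantees by dependent rounding. We take from [12] the idea of cutting alternating paths at points supplied by a splitting theorem. In our setting the budgets are the daily supplies. Their number is unbounded, and we need a loss that is linear in that number and charged to each day at that day's own value.

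We also use bit-by-bit rounding from discrepancy theory [15], and the theorem of Hobby and Rice [14] that underlies necklace splitting [4]. Finding a splitting with the guaranteed number of cuts is PPA-complete [13]. Alon and Graur [3] find one efficiently with logarithmically more cuts, and one of our two subroutines is their method.

### 1.2 The Model

We use Model 2 of [11]. There are agents $A$, categories $C$ and days $D$. Day $d_j$ has a *daily supply* $s_j$. Category $c_i$ has a *daily quota* $q_{ij}$ on day $d_j$ and an *overall quota* $q_i$. All capacities are nonnegative integers. Agent $a_k$ has a rational priority factor $\alpha_k>0$, a set of categories for which she is eligible, and a set of days on which she is available. The discount factor $\delta\in(0,1)$ is rational.

A triple $e=(a_k,c_i,d_j)$ is *admissible* if $a_k$ is eligible for $c_i$, is available on $d_j$, and $s_j,q_{ij},q_i\ge1$. Its utility is $w_e=\alpha_k\delta^{j-1}$. Let $E$ be the set of admissible triples, and $E_j$ the set of those on day $d_j$. Put $n=\max\{|E|,2\}$.

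A *fractional allocation* is a vector $x\in\mathbb R_{\ge0}^E$ whose total is

1. at most $1$ on the triples of each agent,
2. at most $q_{ij}$ on the triples of each pair $(c_i,d_j)$,
3. at most $q_i$ on the triples of each category $c_i$, and
4. at most $s_j$ on each $E_j$.

Its utility is $w\cdot x$. An *allocation* is an integral fractional allocation. We write LP and OPT for the best fractional and integral utilities. A nonnegative vector satisfying 1–3 is *almost feasible*.

We call $H=1/(1-\delta)$ the *effective horizon*. The size of an instance is $|I|$, and logarithms are binary.

Our rounding arguments work for arbitrary utilities $w_e\ge0$. In that generality, we number the days so that there are bounds $\omega_1\ge\omega_2\ge\dots\ge0$ with $w_e\le\omega_j$ on $E_j$. In Model 2 we take $\omega_j=\alpha_{\max}\delta^{j-1}$. Constraints 1–4 are symmetric in days and categories, so the two may be exchanged in any statement proved for arbitrary utilities.

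### 1.3 Our Contributions

Our first result bounds the cost of indivisibility.

**Theorem 1.** *For arbitrary nonnegative utilities and every fractional allocation $x$, there is an allocation of utility at least*
$$w\cdot x-2\sum_j\max_{e\in E_j}w_e,$$
*where an empty maximum is zero. In Model 2, therefore, $\mathrm{LP}-2\alpha_{\max}H\le\mathrm{OPT}\le\mathrm{LP}$. For every $\delta$, some instance has $\mathrm{LP}-\mathrm{OPT}\ge\delta\alpha_{\max}H/4$.*

The proof is topological. Our main algorithm makes it constructive at a bounded extra cost.

**Theorem 2.** *For every integer $r\ge1$, a deterministic algorithm running in time $|I|^{O(r)}$ finds an allocation of utility at least*
$$\mathrm{LP}-O\Big(\sum_j\omega_j\min\{\lceil j/r\rceil,\log n\}\Big).$$
*The hidden constants are absolute. In Model 2 this gives additive error*

*(i) $O(\alpha_{\max}H\min\{H,\log n\})$ in polynomial time, and*

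*(ii) $O(\alpha_{\max}H)$ in time $|I|^{O(H)}$.*

An error measured in $\alpha_{\max}$ says little when priorities differ widely. For that case we determine the order of the best relative error.

**Theorem 3.** *Let $B\ge1$ be an integer, and let $\delta$ and the priorities be part of the input.*

*(i) If all overall quotas are at least $B$, or all daily supplies are at least $B$, an allocation of utility at least $(1-18/\sqrt B)\,\mathrm{LP}$ can be found in polynomial time.*

*(ii) There is an absolute constant $c>0$ such that, for every fixed $B$, achieving ratio $1-c/\sqrt B$ is NP-hard on instances whose overall quotas are all at least $B$.*

The last theorem answers the question of [11].

**Theorem 4.** *The following hold for offline Model 2.*

*(i) For every fixed $\delta$, the problem is NP-hard, even with equal priorities.*

*(ii) For every fixed $\delta$, with unrestricted priorities, it has no polynomial-time approximation scheme unless P = NP.*

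*(iii) If $\delta$ is part of the input, then even with equal priorities it has no such scheme unless P = NP. Moreover, estimating OPT within $c'\alpha_{\max}H$ is NP-hard for an absolute constant $c'>0$.*

Thus $\Theta(\alpha_{\max}H)$ is the best additive error for estimating the optimum in polynomial time, unless P = NP. For *finding* an allocation when $\delta$ is part of the input, our upper and lower bounds differ by a factor $O(\min\{H,\log n\})$.

## 2 Rounding with Two Doses a Day

*Outline:* We make all coordinates multiples of $2^{-L}$ and remove one binary digit at a time. The coordinates whose last digit is $1$ form paths and cycles. Rounding alternately up and down along them preserves constraints 1–3. To preserve the daily supplies, we reverse the alternation at a few places. Each reversal at digit $\ell$ costs only a $2^{-\ell}$ fraction of a dose.

### 2.1 The halving step

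Let $\ell\ge1$, and let $x$ be almost feasible with coordinates in $2^{-\ell}\mathbb Z$. Call $e$ *odd* if $2^\ell x_e$ is odd, and let $O$ be the set of odd triples. We form two matchings on $O$.

- For each agent, pair her odd triples, leaving at most one over.
- For each $(c_i,d_j)$, pair its odd triples, leaving at most one over. Then pair the leftovers within each category, again leaving at most one over.

Let $G$ be the union of these matchings. Its components are paths and even cycles, where a cycle may have length two. Choose signs $\sigma_e\in\{-1,1\}$ so that paired triples have opposite signs. For $f\in[-1,1]^O$, define the *imbalance* of day $d_j$ as
$$b_j(f)=\sum_{e\in O\cap E_j}\sigma_ef_e .$$

**Lemma 1.** *Let $Z\subseteq O$, and suppose that on each component of $G-Z$ the vector $f\in[-1,1]^O$ is identically $1$ or identically $-1$. Then we can compute an almost feasible $x'$ with coordinates in $2^{1-\ell}\mathbb Z$ such that*
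$$w\cdot x'\ge w\cdot x-2^{-\ell}w(Z),\qquad x'(E_j)\le x(E_j)+2^{-\ell}|b_j(f)|\quad\text{for all }j.$$

*Proof.* Define two vectors $x^+$ and $x^-$ by
$$x^\pm_e=\begin{cases}x_e\pm2^{-\ell}\sigma_ef_e&e\in O\setminus Z,\\ x_e-2^{-\ell}&e\in Z,\\ x_e&e\notin O.\end{cases}$$
Both are nonnegative and have coordinates in $2^{1-\ell}\mathbb Z$. Two paired triples outside $Z$ move in opposite directions, and triples in $Z$ move down. So the total of a pair never increases.

Consider a constraint of type 1, 2 or 3. Its odd triples consist of pairs and at most one further triple. If there is no further triple, its load does not increase. Otherwise its load increases by at most $2^{-\ell}$. In that case the old load was an odd multiple of $2^{-\ell}$, so it was at least $2^{-\ell}$ below the integer capacity. Hence both vectors are almost feasible.

On all of $O$ we have $x^\pm_e\le x_e\pm2^{-\ell}\sigma_ef_e$, which gives the bound on each day. The average utility of $x^+$ and $x^-$ is $w\cdot x-2^{-\ell}w(Z)$. Let $x'$ be the better of the two. ∎

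### 2.2 Splitting the necklace

List the odd triples one component after another, following each path or cycle in order. Start each cycle at a triple whose day has the largest index on that cycle. We call this list the *necklace*.

For $Z\subseteq O$, a *run* is a maximal interval of the necklace that avoids $Z$. A *splitting* is a pair $(f,Z)$, with $f\in[-1,1]^O$, such that every $b_j(f)$ is zero and $f$ is identically $1$ or identically $-1$ on each run. Its *cost* is
$$\omega(Z)=\sum_j\omega_j\,|Z\cap E_j|.$$

**Lemma 2.** *Let $x$ be a fractional allocation with coordinates in $2^{-\ell}\mathbb Z$. Given a splitting $(f,Z)$, we can compute a fractional allocation with coordinates in $2^{1-\ell}\mathbb Z$ and utility at least $w\cdot x-2^{1-\ell}\omega(Z)$.*

*Proof.* Obtain $Z'$ by adding to $Z$ the first triple of every cycle that meets $Z$. This triple has the smallest bound $\omega_j$ on its cycle, so we can charge it to a member of $Z$ on that cycle. Thus $w(Z')\le2\omega(Z)$.

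An edge of $G-Z'$ either joins consecutive triples outside $Z$, or closes a cycle that avoids $Z$. In both cases its ends lie in the same run. Now apply Lemma 1 to $f$ and $Z'$. ∎

We use the following classical result.

**Hobby–Rice Theorem [14].** *For any $k$ integrable real functions $g_1,\dots,g_k$ on a bounded interval, there is a step function $\chi$ with values $\pm1$ and at most $k$ sign changes such that $\int\chi g_j=0$ for every $j$.*

A parity argument tells us where the sign changes lie.

**Lemma 3.** *There is a splitting in which $Z$ contains at most one triple of each day.*

*Proof.* Regard each odd triple as a bead coloured by its day. For each day with an even number of beads, append a dummy bead of that colour with sign $\sigma=1$. Lay the beads on consecutive unit intervals. Let $g_j$ equal $\sigma_e$ on each bead $e$ of colour $j$, and zero elsewhere. Take $\chi$ from the Hobby–Rice theorem, with at most $|D|$ sign changes.

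Every colour has an odd number of beads, and an odd number of terms $\pm1$ cannot sum to zero. So every colour has a sign change strictly inside one of its beads. This accounts for all the sign changes. Hence each colour has exactly one *cut* bead, and $\chi$ changes sign nowhere else.

The uncut beads of colour $j$ contribute an even integer to $\int\chi g_j$. The cut bead contributes less than $1$ in absolute value. Therefore the uncut beads contribute zero.

Let $Z$ consist of the cut beads that are not dummies. On every other real bead, let $f$ be the value of $\chi$. If the cut bead of colour $j$ is a dummy, then $b_j(f)=0$ already. Otherwise the real uncut beads of that colour contribute $-1$, $0$ or $1$, and we choose $f$ on the cut bead to cancel this amount. ∎

*Proof (of the upper bound in Theorem 1).* Take $\omega_j=\max_{e\in E_j}w_e$, renumbering the days so that these values are nonincreasing. Round $x$ down to multiples of $2^{-L}$, losing at most $n2^{-L}\omega_1$. Apply Lemmas 3 and 2 for $\ell=L,\dots,1$. The result is an allocation, and the further loss is at most
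$$\sum_{\ell=1}^L2^{1-\ell}\sum_j\omega_j\le2\sum_j\omega_j .$$
There are finitely many allocations, so the claim follows by letting $L\to\infty$. In Model 2, the sum of the daily maxima is at most $\alpha_{\max}H$. ∎

Since the utilities are arbitrary, the theorem also applies when a fractional schedule has been chosen for its fairness and must be carried out by a lottery.

**Corollary 1.** *For every fractional allocation $x$, there is a lottery over allocations whose marginals $p_e$ satisfy $\sum_{e\in E_j}\max\{x_e-p_e,0\}\le2$ for every day $d_j$.*

*Proof.* Let $P$ be the set of vectors dominated by a convex combination of allocations. Let $Q=\{x-y: y\ge0,\ y(E_j)\le2\text{ for all }j\}$. The claim is that $P$ meets $Q$.

Both sets are convex, $P$ is closed and $Q$ is compact. If they were disjoint, some vector $w$ would strictly separate them, and $w\ge0$ because $P$ is closed downwards. Every allocation would then have $w$-utility below $w\cdot x-2\sum_j\max_{e\in E_j}w_e$. This contradicts Theorem 1. ∎

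### 2.3 An example that is tight up to a constant

We complete the proof of Theorem 1. Take three agents of priority $1$, three categories of overall quota $1$, and two days with $s_1=1$ and $s_2=3$.

- Agent $a_1$ is eligible for $c_1,c_3$ and available on both days.
- Agent $a_2$ is eligible for $c_1,c_2$ and available on $d_2$.
- Agent $a_3$ is eligible for $c_2$ and available on $d_1$.

The daily quota is $1$ for $c_2,c_3$ on $d_1$ and for $c_1,c_2$ on $d_2$. It is zero otherwise. The admissible triples are
$$(a_1,c_3,d_1),\ (a_1,c_1,d_2),\ (a_2,c_1,d_2),\ (a_2,c_2,d_2),\ (a_3,c_2,d_1).$$
Cyclically consecutive triples conflict, so $\mathrm{OPT}=1+\delta$. Putting $1/2$ on every triple is feasible and has utility $1+3\delta/2$.

Now place disjoint copies on successive pairs of days. The gaps add up, and their lower bounds sum in the limit to $\delta/(2(1-\delta^2))>\delta H/4$. ∎

## 3 Offline Algorithm for Model 2

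By Lemma 2, it remains to find a cheap splitting efficiently.

*Outline of the Algorithm:* We begin with $f=0$ and $Z=\varnothing$. We keep every imbalance zero and keep $f$ constant on each run. A run is *open* if its value lies strictly between $-1$ and $1$. We clear the open runs of late days first, and while clearing a group of days we cut only at triples of those days. For late days we can afford repeated bisection. By the time we reach the early days, few equations remain, and exhaustive search finds much better cuts.

### 3.1 Rounding with few changes

The search relies on a version of the Hobby–Rice theorem that starts from an arbitrary fractional vector. For a constant starting vector, such a statement is due to Stromquist and Woodall [17].

**Lemma 4.** *Let $v_1,\dots,v_M\in\mathbb R^k$ and $f\in[-1,1]^M$. Suppose that $f_t\ne f_{t+1}$ for at most $m$ indices $t$. Then there are $g\in[-1,1]^M$ and $Y\subseteq\{1,\dots,M\}$ with $|Y|\le m+2k$ such that*
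$$\sum_tg_tv_t=\sum_tf_tv_t,$$
*and $g$ is identically $1$ or identically $-1$ on each interval of indices avoiding $Y$.*

*Proof.* Define step functions $h=(1+f_t)/2$ and $v=v_t$ on $(t-1,t]$. The *variation* of $h$, which is the sum of the absolute values of its jumps, is at most $m$.

Suppose that the values of $h$ lie in $2^{-\ell}\mathbb Z$, with $\ell\ge1$. Let $S$ be the set where $2^\ell h$ is odd. Apply the Hobby–Rice theorem to the $k$ coordinates of $\mathbf 1_Sv$, and put $u=2^{-\ell}\chi\mathbf 1_S$. Both $h+u$ and $h-u$ take values in $[0,1]\cap2^{1-\ell}\mathbb Z$, and both preserve $\int hv$.

Consider a point where $h$ jumps by $J$ and $u$ jumps by $J'$. The average absolute jump of $h+u$ and $h-u$ there is $\max\{|J|,|J'|\}$. There are three cases.

- If neither side of the point lies in $S$, then $J'=0$.
- If exactly one side does, then $|J'|=2^{-\ell}\le|J|$.
- If both do, then $J'=0$ unless $\chi$ changes sign, in which case $|J'|=2^{1-\ell}$.

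So one of $h\pm u$ has variation at most that of $h$ plus $k2^{1-\ell}$.

Starting from dyadic values and repeating down to $\ell=1$, we obtain a $\{0,1\}$-valued function $h^*$ with at most $m+2k$ jumps. Let $g_t$ be the average of $2h^*-1$ on $(t-1,t]$. Let $Y$ contain each $t$ for which $(t-1,t]$ contains a jump. These have the required properties.

For general $f$, round its values down to successively finer dyadic grids. This creates no new changes. Pass to a subsequence along which $Y$ is constant and $g$ converges. ∎

### 3.2 The splitting algorithm

The algorithm runs in stages $k=K,K/2,\dots,1$, where $K$ is the least power of two with $K\ge|D|$. At the start of stage $k$, open runs contain only days of index at most $k$. The *targets* of the stage are the triples whose day has index in $(k/2,k]$. The stage removes all targets from open runs. Values of $f$ outside the open runs are never changed.

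We use three operations.

**Reduce.** Treat the value of each open run as a variable in $[-1,1]$, and move to a vertex of the polytope on which all imbalances are zero. At most $k$ equations involve these variables, so at most $k$ runs remain open.

**Bisect.** In each open run containing a target, add a median target to $Z$. Alternating this with Reduce is the method of Alon and Graur [3].

**Search$(p)$.** This is called after Reduce, with an integer $p\ge2$.

1. In each open run with $t\ge1$ targets, mark every $\lceil t/p\rceil$-th target. Divide the run into *blocks* by ending a block after each mark. An open run without targets is a single block.
2. List all these blocks in order. For each block, form the vector in $\mathbb Z^k$ whose $j$th entry is the sum of $\sigma_e$ over its triples of day $d_j$. The value of $f$ changes fewer than $k$ times along the list.
3. Find $g$ and $Y$ as in Lemma 4, with $|Y|\le3k$. To do so, try every such $Y$ and every choice of signs for the intervals outside $Y$. For each choice, solve a linear program for the values on $Y$.
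4. Give every block its value in $g$. For each block in $Y$, add to $Z$ the mark that ends it and the mark immediately preceding it, when these exist.

> **Algorithm 1: Splitting the necklace**
>
> **Input:** The necklace, its signs $\sigma$, and an integer $r\ge1$
>
> **Output:** A splitting $(f,Z)$
>
> 1. Set $f\gets0$ and $Z\gets\varnothing$.
> 2. For $k=K,K/2,\dots,1$:
>    - If $k\le r\log n$, repeat $\lceil k/r\rceil$ times: Reduce, then Search$(\lceil n^{r/k}\rceil)$.
>    - Otherwise, repeat $\lfloor\log n\rfloor+1$ times: Reduce, then Bisect.
> 3. Return $(f,Z)$.

Write $\mu(j)=\min\{\lceil j/r\rceil,\lceil\log n\rceil\}$.

**Lemma 5.** *Algorithm 1 runs in time $|I|^{O(r)}$ and returns a splitting of cost $O(\sum_j\mu(j)\omega_j)$.*

*Proof.* All three operations keep the imbalances zero. Reduce and Bisect clearly keep $f$ constant on runs. In Search, adjacent blocks of a run receive different values only if one of them is in $Y$. The mark ending the first block then enters $Z$. So Search keeps $f$ constant on runs as well.

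*Progress.* Bisect adds at most $k$ targets to $Z$. It replaces a run with $t$ targets by runs with at most $\lfloor t/2\rfloor$ each. After $\lfloor\log n\rfloor+1$ rounds, no open run contains a target.

Search adds at most $6k$ targets to $Z$. Every run that remains open lies within a block in $Y$ and excludes that block's mark. If it came from a run with $t\ge1$ targets, it has at most $\lceil t/p\rceil-1<t/p$ targets. Since $p^{\lceil k/r\rceil}\ge n$, none remain at the end of the stage.

Each stage thus establishes the starting condition of the next. After stage $1$ no run is open, and $(f,Z)$ is a splitting.

*Cost.* In either case, stage $k$ adds at most $6k\mu(k)$ targets to $Z$. Stages $1$ and $2$ cost $O(\omega_1)$. For $k\ge4$, each target costs at most $\omega_{k/2}$. For $k/4<j\le k/2$ we have $\mu(k)\le4\mu(j)$ and $\omega_{k/2}\le\omega_j$. Hence
$$k\,\mu(k)\,\omega_{k/2}\le16\sum_{k/4<j\le k/2}\mu(j)\,\omega_j .$$
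These ranges of $j$ are disjoint, so summing over the stages gives the stated cost.

*Time.* Search creates at most $k(p+1)$ blocks. It therefore solves at most
$$2^{3k+1}\sum_{i\le3k}\binom{k(p+1)}{i}=p^{O(k)}$$
linear programs. It is called only when $n^{r/k}\ge2$. Then $p\le n^{2r/k}$, and the count is $n^{O(r)}$.

We always take vertex solutions. Each update multiplies the common denominator of $f$ by a determinant of order at most $k$ whose entries are integers of absolute value at most $n$. There are polynomially many updates, so all numbers have polynomial length. ∎

*Proof (of Theorem 2).* Compute an optimal fractional allocation. Round it down to multiples of $2^{-L}$, where $L=\lceil\log n\rceil$. This loses at most $\omega_1$.

For $\ell=L,\dots,1$, build the necklace, run Algorithm 1 and apply Lemma 2. Since $\sum_\ell2^{1-\ell}\le2$, the total loss is $O(\sum_j\mu(j)\omega_j)$.

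In Model 2 we have
$$\sum_{j\ge1}\delta^{j-1}=H,\qquad \sum_{j\ge1}\lceil j/r\rceil\delta^{j-1}=\frac{H}{1-\delta^r}.$$
Taking $r=1$ gives (i). Taking $r=\lceil H\rceil$ gives (ii), because then $\delta^r\le1/e$. ∎

The output can be made non-wasteful by adding triples while it remains feasible. This only increases its utility.

### 3.3 An approximation scheme

**Corollary 2.** *Model 2 has a polynomial-time approximation scheme when both $H$ and $\alpha_{\max}/\alpha_{\min}$ are bounded by constants.*

*Proof.* Assume $E\ne\varnothing$. Delete the days before the first admissible triple and renumber the rest. This scales all utilities equally, and now $\mathrm{OPT}\ge\alpha_{\min}$.

Let $\Lambda=O(\alpha_{\max}H^2)$ be the error bound of Theorem 2(i). If $\mathrm{LP}\ge\Lambda/\varepsilon$, that algorithm already has ratio $1-\varepsilon$.

Otherwise, let $J\ge0$ be least with $\delta^J\Lambda\le\varepsilon\alpha_{\min}$. Every dose on the first $J$ days is worth more than $\varepsilon\alpha_{\min}^2/\Lambda$. So an allocation has at most $(\Lambda/(\varepsilon\alpha_{\min}))^2$ doses on those days, and this number is a constant.

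Enumerate these doses. For each feasible choice, apply Theorem 2(i) to the remaining agents, quotas and days. For the choice made by an optimal allocation, the error is at most $\delta^J\Lambda\le\varepsilon\,\mathrm{OPT}$. ∎

By Theorem 4, neither boundedness assumption can be dropped unless P = NP.

## 4 Algorithm for Large Quotas

*Outline of the Algorithm:* We now cut the paths and cycles into short pieces, at triples of small utility. We balance the pieces only approximately and discard the excess doses at the end.

We use the vector form of the Beck–Fiala theorem [7]: given rational vectors of $\ell_1$-norm at most $T$, one can find signs in polynomial time so that their signed sum has $\ell_\infty$-norm at most $2T$.

*Proof (of Theorem 3(i)).* The argument works for arbitrary nonnegative utilities. By symmetry, we may assume that every daily supply is at least $B$. We may also assume $\sqrt B>18$.

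Round an optimal fractional allocation down to multiples of $2^{-L}$, where $L=\lceil\log(nB)\rceil$. Each admissible triple is feasible on its own, so $w_e\le\mathrm{LP}$ and the loss is at most $\mathrm{LP}/B$.

For $\ell=L,\dots,1$, form the graph $G$ of Section 2.1 for the current vector $x$. Put $t_\ell=\lceil\sqrt{2^\ell B}\rceil$. In each component with more than $t_\ell$ triples, number the triples in order and put into $Z$ a residue class modulo $t_\ell$ of least total utility. Every odd coordinate is at least $2^{-\ell}$, so
$$2^{-\ell}w(Z)\le\frac{2^{-\ell}w(O)}{t_\ell}\le\frac{w\cdot x}{t_\ell}.$$

Each component of $G-Z$ has at most $2t_\ell$ triples. Its vector of daily sums of $\sigma_e$ therefore has $\ell_1$-norm at most $2t_\ell$. Choose $f=\pm1$ on these components by the Beck–Fiala theorem, and put $f=0$ on $Z$. Then $|b_j(f)|\le4t_\ell$ for all $j$. Apply Lemma 1.

The final vector is integral and almost feasible. The fraction of utility lost in these steps is at most
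$$\sum_{\ell\ge1}\frac1{t_\ell}\le\frac{1+\sqrt2}{\sqrt B}<\frac3{\sqrt B}.$$
Each daily supply is exceeded by at most
$$\sum_{\ell\ge1}4t_\ell2^{-\ell}\le4\big((1+\sqrt2)\sqrt B+1\big)\le14\sqrt B.$$

On each overloaded day, keep only the $s_j$ most valuable doses. This retains at least a $1-14/\sqrt B$ fraction of that day's utility. The result is an allocation of utility at least
$$\Big(1-\frac1B\Big)\Big(1-\frac3{\sqrt B}\Big)\Big(1-\frac{14}{\sqrt B}\Big)\mathrm{LP}\ge\Big(1-\frac{18}{\sqrt B}\Big)\mathrm{LP}.\qquad∎$$

## 5 Hardness of Model 2

Both reductions use the same gadget. Daily quotas that are not mentioned are zero.

A *ring* of length $m\ge3$ has $m$ agents of equal priority and $m$ consecutive days of supply $1$, both indexed modulo $m$. It uses categories $T_i$ and $F_i$. No $T_i$ equals any $F_{i'}$, and we require $T_i\ne T_{i+1}$ and $F_i\ne F_{i+1}$.

Agent $i$ is eligible for $T_i$ and $F_i$, and is available on days $i$ and $i+1$. On day $i$, categories $T_i$ and $F_{i-1}$ have daily quota $1$.

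Agent $i$ thus has two options: $T_i$ on day $i$, or $F_i$ on day $i+1$. If she takes the second, agent $i+1$ cannot take her own first option. Call the ring *complete* if all its doses are used. A complete ring is in one of two states: every agent uses her $T$-category, or every agent uses her $F$-category.

### 5.1 General instances

Feige [10] proved the following for some $\varepsilon>0$. Consider formulas with three distinct variables in each clause and exactly five occurrences of each variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

*Proof (of Theorem 4).* For each variable, create a ring of length $5$ with its own days and ten new categories of overall quota $1$. For each clause, create a new day of supply $1$ and an agent available only on that day.

Suppose that the clause contains the $i$th occurrence of a variable. Make its agent eligible for that variable's $F_i$ if the occurrence is positive, and for $T_i$ if it is negative. Give these three categories daily quota $1$ on the clause's day. If there are $N$ clauses, there are $3N/5$ variables and $|D|=4N$.

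If the formula is satisfiable, put the rings of true variables in state $T$ and the other rings in state $F$. Every clause agent then has a free category, so every dose is used.

Conversely, suppose that an allocation leaves $u$ doses unused. Read off truth values from the complete rings, and set the remaining variables arbitrarily. A violated clause either has its own dose unused or contains a variable whose ring is incomplete. So at most $5u$ clauses are violated. In the negative case, therefore, $u\ge\eta|D|$, where $\eta=\varepsilon/20$.

All agents available on a given day have the same priority, so each day's dose has a fixed value. Let $U$ be the sum of these values. In the satisfiable case, $\mathrm{OPT}=U$.

(i) Set all priorities to $1$. In the negative case, $\mathrm{OPT}<U$.

(ii) Give priority $\delta^{1-j}$ to the agents of a ring or clause whose first day is $d_j$. Every dose is then worth between $\delta^4$ and $1$. In the negative case, $\mathrm{OPT}\le(1-\eta\delta^4)U$.

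(iii) Set all priorities to $1$ and $\delta=1-1/(2|D|)$. Every dose is worth between $1/2$ and $1$, and $H=2|D|$. In the negative case,
$$U-\mathrm{OPT}\ge\frac{\eta|D|}2=\frac{\eta H}4\ge\frac{\eta U}2.$$
This gives both the multiplicative and the additive claim. ∎

### 5.2 Instances with large quotas

Maximum cut is APX-hard on cubic graphs [2]. Since the maximum cut of a cubic graph with vertex set $V$ has $\Theta(|V|)$ edges, there is an $\varepsilon_0>0$ for which finding a cut within $\varepsilon_0|V|$ of the maximum is NP-hard.

*Proof (of Theorem 3(ii)).* Put $t=\lceil\sqrt B\rceil$, and note that $t\le B$. For each edge $e$ of a cubic graph, create categories $T_e$ and $F_e$ of overall quota $B+t$.

For each vertex, create a ring of length $3t$ with priority $1$ and its own days. Its agents take the pairs $(T_e,F_e)$ of the three incident edges in cyclic order. Each pair is thus given to $t$ of its agents.

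Give each category $B$ further agents of priority $1/t$, eligible only for that category. They are available only on one final day, whose supply and daily quotas are large enough never to bind.

First ignore discounting. The sum of all priorities is
$$U=3|V|\,(t+B/t)\le9\sqrt B\,|V|.$$
A cut with $u$ uncut edges gives an allocation of utility $U-u$. Indeed, put each ring in the state given by its side of the cut. Each uncut edge then displaces $t$ of the further agents, at a loss of $1$.

Conversely, an allocation of utility $U-u$ gives a cut with at most $u$ uncut edges. Place the vertices with complete rings according to their states. Each uncut edge between them forces a loss of at least $1$ among its further agents. Each incomplete ring also loses at least $1$. Its vertex has only three neighbours, so it can be placed in turn while creating at most one new uncut edge.

Finally, take $\delta=1-1/(2|D|\lceil U\rceil)$. Discounting then changes the utility of any allocation by at most $1/2$. An allocation with ratio $1-c/\sqrt B$ therefore yields a cut within $9c|V|+1/2$ of the maximum. For $c=\varepsilon_0/18$, this is at most $\varepsilon_0|V|$ on all sufficiently large graphs. ∎

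## 6 Conclusion

Overall quotas make offline healthcare rationing NP-hard. The gap between fractional and integral allocations is nevertheless at most the value of two doses a day. With discounted utilities, a polynomial-time algorithm attains an additive error independent of the numbers of agents, categories and days, without exceeding any capacity.

Two questions remain open. We do not know whether an allocation with error $O(\alpha_{\max}H)$ can be found in polynomial time when $\delta$ is part of the input. We also do not know whether, for fixed $\delta$, the error can be reduced to an arbitrarily small constant multiple of $\alpha_{\max}$. Our results treat eligibility and availability as known, and make no claim about strategyproofness.
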